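\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\xh}{x_{\mathrm{hi}}}
\newcommand{\yh}{y_{\mathrm{hi}}}
\newcommand{\yl}{y_{\mathrm{lo}}}
\newcommand{\bx}{\mathbf{x}_{\mathrm{hi}}}
\newcommand{\cE}{\mathcal{E}}

\title{Binary Super-resolution from the Last Sample:\\
A Short Proof of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary super-resolution asks whether spikes of known amplitude can be
located on a fine grid after they have been filtered and downsampled.
Sarangi, Hattori, Komiyama and Pal proved that this is possible for
almost every stable first-order autoregressive filter, at every
downsampling factor. Their argument splits the spike train into blocks
and assigns one measurement to each block. We give a shorter proof that
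needs no such splitting: the last sample alone determines the whole
spike train. The only algebraic input is the classical one, also used in
the original proof, that two different polynomials agree at finitely
many points. The exceptional set of filters that we obtain is the
smallest possible. Since the proof does not rely on block structure, it
also applies to autoregressive filters of any order.
\end{abstract}

\begin{IEEEkeywords}
Binary priors, super-resolution, identifiability, spike deconvolution,
autoregressive filters
\end{IEEEkeywords}

\section{Introduction}
In calcium imaging, each neural spike produces a slowly decaying
transient, and the camera records the sum of these transients at a rate
too low to separate them \cite{friedrich}. Suppose that all spikes have
amplitude $A$ and that a transient shrinks by a factor $\alpha$ at each
step of a fine time grid. A sample then has the value
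\[
  A\sum_{k\in S}\alpha^{k},
\]
where $S$ is the finite set of \emph{ages} of the spikes fired so far.
The goal of binary super-resolution is to recover the spike times from
widely spaced samples of this kind.

In this paper, we revisit the main identifiability theorem for this
problem \cite[Theorem~1]{shkp}. Our starting point is that the expression
above does not involve the sampling rate. If its value determines $S$,
then all earlier samples can be discarded, and every sampling rate is
handled at once.

\subsection{Related Works}
The model and the theorem are due to Sarangi, Hattori, Komiyama and Pal
\cite{shkp}, who also develop decoding algorithms and analyze them in
noise. They attribute identifiability in part to the infinite memory of
the filter, and observe that each sample carries all past spikes. Their
proof, however, first removes this memory by differencing. For filters
of finite length, the admissible downsampling factor is limited by that
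length \cite{sp}.

Sums of distinct powers of $\alpha$ have long been studied in the theory
of Bernoulli convolutions \cite{garsia}. It is standard there that two
such sums coincide only at roots of polynomials with coefficients in
$\{-1,0,1\}$, and that these roots form a countable set. Benjamini and
Solomyak use this in passing \cite[proof of Theorem~2.1]{bs}, and it is
an instance of Cantor's countability of the algebraic numbers. In
compressed sensing, it is known that one measurement with rationally
independent weights determines an integer vector
\cite[Lemma~2.1]{fns}; see \cite{gz} for algorithms. Algebraic
independence has also been used to study the invertibility of linear
systems with finite input alphabets \cite{dpb}. These works are cited for
credit only, and our proofs use none of their results.

\subsection{Our Contributions}
We prove the theorem of \cite{shkp} in a stronger form, in which one
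sample replaces $M$ samples (Theorem~\ref{thm:main}). The proof occupies
Appendix~A and needs no auxiliary lemma. We then check that discarding
the other samples does not enlarge the exceptional set
(Lemma~\ref{lem:exc}). Finally, we apply the same argument to
higher-order autoregressive filters (Theorem~\ref{thm:ar}), which covers
the noiseless identifiability part of an extension proposed in the
conclusion of \cite{shkp}.

The simplification lies in the passage from the measurement model to
polynomials. The polynomial fact at the end of that passage is the known
one. We claim no new proof of it, and no improvement on its one-sentence
treatment in \cite{bs}.

\section{Identifiability from a Single Sample}
Fix an amplitude $A>0$ and a filter parameter $\alpha\in(0,1)$. A spike
train $\xh[n]\in\{0,A\}$ drives the AR(1) recursion
\begin{equation}\label{eq:ar}
  \yh[n]=\alpha\,\yh[n-1]+\xh[n],\qquad \yh[-1]=0 .
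\end{equation}
Given integers $D,M\ge1$, we observe $\yl[n]=\yh[Dn]$ for
$0\le n\le M-1$. With $L=(M-1)D+1$, the unknown is
\[
  \bx=[\xh[0],\dots,\xh[L-1]]^\top\in\{0,A\}^L .
\]
Unrolling \eqref{eq:ar} shows that the last sample is
\begin{equation}\label{eq:last}
  \yl[M-1]=\yh[L-1]=\sum_{k=0}^{L-1}\alpha^{k}\,\xh[L-1-k].
\end{equation}
The theorem in \cite{shkp} is stated for the linear system
$\mathbf{c}=\mathbf{H}_D(\alpha)\bx$, whose equations are $c[0]=\xh[0]$
and
\begin{equation}\label{eq:c}
  c[n]=\sum_{i=1}^{D}\alpha^{D-i}\,\xh[(n-1)D+i],\quad 1\le n\le M-1 .
\end{equation}
We treat both forms of the data. Throughout, $A$, $\alpha$, $D$ and $M$
are known.

\subsection{Identifiability for Almost Every Filter}
\begin{thm}[Identifiability]\label{thm:main}
There is a countable set $\cE\subset(0,1)$ such that, for every
$\alpha\in(0,1)\setminus\cE$, all $A>0$, all $D,M\ge1$ and every
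$\bx\in\{0,A\}^L$:
\begin{enumerate}
\item[(i)] the single sample $\yl[M-1]$ determines $\bx$;
\item[(ii)] $\bx$ is the only vector in $\{0,A\}^L$ that satisfies
$\mathbf{c}=\mathbf{H}_D(\alpha)\bx$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

A countable set has Lebesgue measure zero, so part (ii) gives
\cite[Theorem~1]{shkp} in full, with one exceptional set for all $D$.
Part (i) gives identifiability from the observed samples, which is
deduced in \cite{shkp} by combining that theorem with a separate lemma.

\subsection{Comparison with the Block-wise Approach}
The route in \cite{shkp} from the samples to the spikes has five steps:
\begin{enumerate}
\item difference consecutive samples to obtain a block-diagonal system;
\item prove that this system has a unique binary solution exactly when
the original one does;
\item partition two competing solutions and locate a block in which they
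differ;
\item for fixed $D$, list the ternary vectors of length $D$ and collect
the roots of the associated polynomials;
\item take the union over $D$ (this is left implicit).
\end{enumerate}
Our proof of part (i) omits steps 1--3, and replaces steps 4 and 5 by a
single countability statement in which $D$ does not appear. Part (ii)
requires one further identity.

One might expect that using only one sample forces us to exclude more
filters. To see that it does not, write
\begin{equation}\label{eq:p}
  p_S(t)=\sum_{k\in S}t^k
\end{equation}
for a finite set $S$ of non-negative integers. The set in
Theorem~\ref{thm:main} is
\begin{equation}\label{eq:E}
  \cE=\{\alpha\in(0,1): p_S(\alpha)=p_T(\alpha)
  \text{ for some }S\ne T\}.
\end{equation}
Let $\cE_D$ be defined in the same way, with $S$ and $T$ restricted to
subsets of $\{0,\dots,D-1\}$. These sets increase with $D$, and their
union is $\cE$. The next lemma is not needed for
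Theorem~\ref{thm:main}. Its first part is essentially the fixed-$D$
statement in \cite[Appendix~A]{shkp}.

\begin{lem}\label{lem:exc}
Let $D\ge1$ and $M\ge2$.
\begin{enumerate}
\item[(i)] The map $\bx\mapsto\mathbf{c}$ is injective on $\{0,A\}^L$ if
and only if $\alpha\notin\cE_D$. Moreover,
$|\cE_D|\le(D-1)(3^D-1)/2$.
\item[(ii)] The set $\cE$ contains no rational number.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $n\ge1$, \eqref{eq:c} reads $c[n]=A\,p_{S_n}(\alpha)$, where
$S_n=\{0\le k<D:\xh[nD-k]=A\}$. The value $\xh[0]=c[0]$ and the sets
$S_1,\dots,S_{M-1}$ can be chosen independently, and together they
specify $\bx$. Hence the map is injective exactly when
$S\mapsto p_S(\alpha)$ is injective on subsets of $\{0,\dots,D-1\}$. Up to
sign, there are $(3^D-1)/2$ nonzero differences $p_S-p_T$ of this kind,
and each has at most $D-1$ roots.

(ii) For $S\neq T$, the polynomial $p_S-p_T$ has integer coefficients and
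leading coefficient $\pm1$. By the rational root test, its rational roots
are integers, so none lies in $(0,1)$.
\end{proof}

Thus, for every $\alpha\in\cE$, uniqueness fails for all large $D$ even
when the whole vector $\mathbf{c}$ is available. For example,
$\alpha=(\sqrt5-1)/2$ satisfies $\alpha+\alpha^2=1$ and fails for all
$D\ge3$. No point can therefore be removed from $\cE$, and the theorem of
\cite{shkp} is equivalent to the assertion that $\cE$ has measure zero.
The lemma also shows that the values $\alpha=0.5$ and $\alpha=0.9$, used
in the experiments of \cite{shkp}, are admissible for every $D$.

These statements concern exact data. Changing $\xh[0]$ moves the last
sample by only $A\alpha^{L-1}$, so the block-wise method of \cite{shkp}
remains preferable for decoding in noise.

\subsection{Beyond Block Structure: Higher-Order Filters}
Consider the AR($r$) recursion
\begin{equation}\label{eq:arr}
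  \yh[n]=\alpha\,\yh[n-1]+\sum_{j=2}^{r}a_j\,\yh[n-j]+\xh[n],
\end{equation}
with $\yh[n]=0$ for $n<0$. Already for $r=2$ with nonzero poles,
cancelling the poles by differencing the low-rate samples leaves a filter
of length $2D-1$. For $D\geq 2$, the resulting system is no longer block
diagonal. The last-sample argument is unaffected, and it also allows
spikes of several amplitudes.

\begin{thm}\label{thm:ar}
Fix $r\ge1$ and a countable alphabet $\mathcal{A}\subset\mathbb{R}$. For
every choice of real $a_2,\dots,a_r$, all but countably many
$\alpha\in\mathbb{R}$ have the following property: for all $D,M\ge1$, the
sample $\yh[(M-1)D]$ of \eqref{eq:arr} determines
$\bx\in\mathcal{A}^L$. In particular, the property holds for
Lebesgue-almost every $(\alpha,a_2,\dots,a_r)\in\mathbb{R}^r$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\section{Conclusion}
We showed that identifiability in binary super-resolution can be read
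off from the last sample, which is a polynomial in the filter parameter
with the spikes as its coefficients. This removes the block decomposition
and the equivalence lemma from the original argument, gives the exact
exceptional set, and extends to autoregressive filters of any order.
Efficient decoding and noise guarantees for higher-order filters are not
addressed here.

\section*{Appendix A: Proof of Theorem 1}
\begin{proof}
Define $p_S$ and $\cE$ by \eqref{eq:p} and \eqref{eq:E}. There are
countably many pairs of finite sets $S\ne T$, and each nonzero polynomial
$p_S-p_T$ has finitely many roots. Hence $\cE$ is countable. Let
$\alpha\in(0,1)\setminus\cE$.

(i) Let $S=\{0\le k<L:\xh[L-1-k]=A\}$. By \eqref{eq:last},
$\yl[M-1]=A\,p_S(\alpha)$. Since $\alpha\notin\cE$, this number determines
$S$, and hence $\bx$.

(ii) In \eqref{eq:c}, the entry $\xh[m]$ occurs in exactly one $c[n]$,
with weight $\alpha^{nD-m}$. Therefore
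\[
  \sum_{n=0}^{M-1}\alpha^{L-1-nD}\,c[n]
  =\sum_{m=0}^{L-1}\alpha^{L-1-m}\,\xh[m]=\yl[M-1].
\]
So $\mathbf{c}$ determines $\yl[M-1]$, and (i) applies.
\end{proof}

\section*{Appendix B: Proof of Theorem 2}
\begin{proof}
Fix $a_2,\dots,a_r$. Put $h_k=0$ for $k<0$, $h_0=1$, and
\[
  h_k(t)=t\,h_{k-1}(t)+\sum_{j=2}^{r}a_j\,h_{k-j}(t),\qquad k\ge1 .
\]
By induction, $h_k$ is monic of degree $k$ for $k\ge0$, so
$h_0,h_1,\dots$ are linearly independent. The impulse response of
\eqref{eq:arr} is $(h_k(\alpha))_{k\ge0}$. Since $(M-1)D=L-1$, the sample
in question is the value at $t=\alpha$ of
\[
  \sum_{k=0}^{L-1}\xh[L-1-k]\,h_k(t).
\]
Two different vectors in $\mathcal{A}^L$ give different polynomials,
which agree at finitely many points. Over all $L$, there are countably
many such pairs. This proves the first claim.

The sample is also a polynomial in $(\alpha,a_2,\dots,a_r)$ jointly. The
set of coefficient vectors for which the property fails is thus a
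countable union of closed sets, and so is measurable. Its section at each
fixed $(a_2,\dots,a_r)$ is countable. By Tonelli's theorem, it has
measure zero.
\end{proof}

\end{document}
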